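# One Sensor Schedule for Every Lifetime

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network lasts $k$ times longer if its sensors are divided into $k$ groups that take turns. Existing approximation algorithms for this problem fix $k$ in advance. We ask whether one schedule can serve every $k$. Each sensor receives a phase on a circle, and the active sensors are those in a rotating arc whose length can be changed at any time.

For any monotone submodular sensing quality, we give a randomized polynomial-time algorithm under which every arc, of every length, is as good as a random sample of the same density, up to a square-root error. This error is necessary up to logarithmic factors. When single sensors are worth little compared with the optimum, the schedule is within $1-1/e-\varepsilon$ of optimal for all $k$ at once, and the constant $1-1/e$ cannot be improved even with unlimited computation. For such sensors we also show that choosing the *locations* without knowing $k\le K$ costs a factor $(1+o(1))\ln K/\ln\ln K$ in the worst case. For arbitrary sensors at given locations, a constant factor for all $k$ is achievable with arcs of length $\sigma/k$ if $\sigma>1/\ln 2$, and is impossible in general if $\sigma<1/\ln 2$.

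**Keywords:** Sensor scheduling, submodular functions, max-min allocation, discrepancy

## 1 Introduction

Krause, Rajagopal, Gupta and Guestrin (2008) introduced the SPASS problem: choose $m$ sensor locations and divide them into $k$ time slots so that the worst slot has high sensing quality. They point out that a deployed network sometimes needs to wake more sensors, for instance to locate the edge of a traffic jam. They therefore also optimize two modes together, one in which a single group is awake and one in which all groups are.

We study all the modes in between, and beyond. An operator may want to double the number of active sensors during an incident, or halve it when the batteries must last longer than planned. A natural mechanism gives each sensor one number, its *phase*, and broadcasts one number, the *duty cycle*. Raising the duty cycle then only wakes additional sensors. The same structure matters at a fixed duty cycle. An event of unknown duration is observed by some run of consecutive slots, so runs of every length should be informative.

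It is not clear that good phases exist. Good schedules for 10 slots and for 1000 slots need not resemble each other, and random phases leave some slots empty.

Our contributions, all for monotone submodular quality functions, are as follows.

- We give an algorithm, PARS, under which every arc has quality at least $\mu-\tilde O(\sqrt{w\mu})$. Here $\mu$ is the expected quality of a random sample of the same density, and $w$ is the largest value of one sensor. The bound has no dependence on the number of sensors or slots. For small sensors it yields a $(1-1/e-\varepsilon)$-approximation at all duty cycles simultaneously.
- We prove that the constant $1-1/e$ is optimal, and that the square root is optimal up to logarithmic factors. Neither lower bound uses a complexity assumption.
- For small sensors, we approximate within $1-1/e-\varepsilon$ any power-accuracy tradeoff that some placement can attain, with any number of modes. We also determine the worst-case cost of placing sensors without knowing the lifetime.
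- Without the smallness assumption, we show that a constant factor requires extra energy, and that the threshold for the energy overhead is $1/\ln2\approx1.44$.

All proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Scheduling for a known lifetime

Let $V$ be a set of $n$ locations. The sensing quality $F:2^V\to\mathbb R_{\ge0}$ is monotone and submodular with $F(\emptyset)=0$, and is given by a value oracle. Let $w=\max_sF(\{s\})>0$. For a placement $A\subseteq V$, define

$$\mathrm{bal}_k(A)=\max\min_iF(A_i),\qquad \mathrm{avg}_k(A)=\max\frac1k\sum_iF(A_i),$$

where the maxima are over disjoint sets $A_1,\dots,A_k\subseteq A$. Their maxima over $|A|\le m$, denoted $\mathrm{BAL}_k$ and $\mathrm{AVG}_k$, are the balanced and average-case SPASS optima.

### 2.2 Phase schedules

A *phase schedule* is a placement $A$ together with a map $\theta:A\to\mathbb R/\mathbb Z$. An *arc* is a set $I=[t,t+p)$ modulo 1, of length $|I|=p\in(0,1]$. We write $A[I]=\theta^{-1}(I)$. At time $t$ and duty cycle $p$, the sensors $A[I]$ are active, so each sensor is awake a fraction $p$ of the time. The balanced quality at duty cycle $p$ is

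$$Q_\theta(p)=\min_{|I|=p}F(A[I]).$$

Cutting the circle into $k$ equal arcs gives a $k$-slot schedule of balanced value at least $Q_\theta(1/k)$.

We compare against the best average quality of any schedule designed for duty cycle $p$:

$$\mathrm{opt}_A(p)=\max\{\mathbb E F(R): R\subseteq A\text{ random},\ \Pr[s\in R]\le p\text{ for all }s\}.$$

Note that $\mathrm{opt}_A(1/k)\ge\mathrm{avg}_k(A)\ge\mathrm{bal}_k(A)$.

For $0<\varepsilon\le1/2$, put $\Gamma(\varepsilon)=C_0\,\varepsilon^{-2}\ln^3(2/\varepsilon)$, where $C_0$ is a large absolute constant. We call sensors *$\varepsilon$-small relative to $c$* if $c\ge\Gamma(\varepsilon)w$. Our algorithms are randomized and succeed with at least constant probability.

## 3 A naive randomized algorithm

The simplest method draws the phases independently and uniformly. Let $f(x)$ be the multilinear extension of $F$, that is, the expected value of $F$ on a set containing each $s$ independently with probability $x_s$. An arc of length $p$ then has expected quality

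$$\mu_A(p)=f(p\mathbf 1_A).$$

### 3.1 Guarantee on average

The following facts are standard (Vondrák, 2008; Calinescu et al., 2011).

**Lemma 3.1.** *The function $\mu_A$ is nondecreasing and concave, and $\mu_A(t)\ge(1-e^{-t/p})\,\mathrm{opt}_A(p)$ for all $t,p\in(0,1]$.*

Thus random phases are within $1-1/e$ of optimal at every duty cycle, on average over time.

### 3.2 Random phases are unbalanced

Let $F(S)=\min\{|S|,b\}$ and $n=kb$, so that $w=1$ and $\mathrm{bal}_k(V)=b$. For any fixed $b$, random phases leave some slot empty with probability tending to 1 as $k\to\infty$. Small sensors therefore do not suffice. A union bound over the slots needs the optimum to exceed $w\log k$.

## 4 The PARS algorithm

PARS (*Phase Assignment by Recursive Splitting*) achieves on every arc nearly what random phases achieve on average. We say that an arc has *scale* $j$ if $2^{-j-1}<|I|\le2^{-j}$.

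### 4.1 Algorithm overview

PARS chooses the binary digits of the phases one at a time, and it handles one cell of the circle at a time. For every arc, it tracks the quality to be expected if all remaining digits were random. It splits a cell at random and retries if some arc loses too much.

Two facts keep the total loss small. Splitting a cell affects only arcs that end in that cell, so no union bound over the whole circle is needed. Moreover, a cell much longer than an arc has little influence on it, so the losses from early digits form an essentially geometric series.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for any placement $A$, PARS finds in polynomial time phases under which every arc $I$ satisfies*

$$F(A[I])\ \ge\ \mu-C\sqrt{w\mu}\,\ln^{3/2}(2+\mu/w),\qquad \mu=\mu_A(|I|).$$

*The same holds if the arcs of each scale $j$ are scored by a different normalized monotone submodular function $F_j$. In that case $\mu$ is computed from $F_j$, and $w$ is replaced by any upper bound $w_j>0$ on its singleton values.*

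**Corollary 4.2.** *These phases satisfy $Q_\theta(p)\ge(1-1/e-\varepsilon)\,\mathrm{opt}_A(p)$ for all $p$ and $\varepsilon$ such that sensors are $\varepsilon$-small relative to $\mathrm{opt}_A(p)$.*

The algorithm is told neither $p$ nor $\varepsilon$.

### 4.2 Algorithm details

Let $f_j$ be the multilinear extension of $F_j$, and let $\mu_j(p)=f_j(p\mathbf 1_A)$.

**Test arcs.** For $0\le j\le\log_2n$, let $N_j=\mu_j(2^{-j})/w_j\le n2^{-j}$. Choose an integer $\ell_j\ge2$ with $N_j\le2^{\ell_j}\le2N_j+9$. The *$j$-test arcs* are the arcs of length at most $2^{-j}$ whose endpoints are multiples of $2^{-j-\ell_j}$. Put $D=\max_j(j+\ell_j)$, so that $2^D\le11n$.

**Conditional quality.** At every step the circle is partitioned into dyadic cells, and each sensor $s$ belongs to a cell $Z(s)$. Define

$$M_j(I)=f_j(x^I),\qquad x^I_s=|I\cap Z(s)|/|Z(s)|\quad(s\in A).$$

**Tolerances.** With $h=\max\{j-d,0\}$, set $\tau_{j,d}=4\sqrt{(\ell_j+h)2^{-h}w_j}$.

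> **Algorithm PARS**
> 1. Assign all sensors to the cell $[0,1)$.
> 2. For $d=0,\dots,D-1$, and for each cell $Z$ of length $2^{-d}$ in turn:
>    - Send each sensor of $Z$ to the left or right half of $Z$ by a fair coin.
>    - If $\sqrt{M_j(I)}$ fell by more than $\tau_{j,d}$ for some $j$ and some $j$-test arc $I$ with an endpoint in the interior of $Z$, undo this split and try again.
> 3. Let $\theta(s)$ be the left endpoint of $Z(s)$.

**Lemma 4.3.** *In any state, an attempted split is accepted with probability at least $5/8$.*

### 4.3 Limits on improving the bounds

For a single $k$, a schedule of value $\mathrm{bal}_k$ exists by definition, and $1-1/e$ is a barrier only for efficient algorithms (Khot et al., 2008). For all $k$ together, it is a barrier to existence.

**Theorem 4.4.** *For all $\varepsilon,\delta>0$ there are a function $F$ and a set $\mathcal K$ of slot numbers, with $w\le\delta\,\mathrm{bal}_k(V)$ for all $k\in\mathcal K$, such that every phase schedule has $Q_\theta(1/k)\le(1-1/e+\varepsilon)\,\mathrm{bal}_k(V)$ for some $k\in\mathcal K$.*

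One might hope to reduce the error in Theorem 4.1 to $O(w)$. This is possible for additive $F$, by spacing the sensors in proportion to their values. It is also possible for submodular $F$ and a single partition into $k$ slots (Chekuri et al., 2025). It fails for submodular $F$ and all arcs.

**Theorem 4.5.** *For every sufficiently large $n=2^r$ there is a function $F$ with $w=O(r^2)$ such that every phase schedule has an arc $I$ with $|I|\ge1/8$ and*

$$F(A[I])<\mu_V(|I|)-\sqrt n/r^2 .$$

Since $\mu\le nw$, this loss is $\Omega(\sqrt{w\mu}/\log^4n)$. The construction uses some arc lengths to force several linear statistics of every arc to be balanced. At another length, it rewards the fluctuations that these statistics would have in a random sample.

## 5 Trading off Power and Accuracy

We now also choose the placement, with budget $m$.

### 5.1 A prescribed tradeoff

Suppose the operator specifies a target $c_k$ for each $k$ in a set $\mathcal K\subseteq\{1,\dots,n\}$. We call the targets *attainable* if some $A^*$ with $|A^*|\le m$ has $\mathrm{avg}_k(A^*)\ge c_k$ for all $k\in\mathcal K$. This allows unrelated schedules for different $k$.

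**Theorem 5.1.** *Given attainable targets, one can find in time polynomial in $n$ and $1/\varepsilon$ a phase schedule with $|A|\le m$ such that $Q_\theta(1/k)\ge(1-1/e-\varepsilon)c_k$ for every $k\in\mathcal K$ for which sensors are $\varepsilon$-small relative to $c_k$.*

The factor $1-1/e$ is paid only once, for placement and scheduling together. The two modes of Krause et al. correspond to $\mathcal K=\{1,k\}$.

### 5.2 An unknown lifetime

The natural targets $c_k=\mathrm{AVG}_k$ need not be attainable together, because different lifetimes call for different locations. The next theorem determines the resulting loss. Each $o(1)$ depends only on $K$ and tends to zero as $K\to\infty$.

**Theorem 5.2.** *Let $\rho_K=\ln\ln K/\ln K$.*

*(a) If $w\le\mathrm{AVG}_K/\ln^2K$, there is a phase schedule with $|A|\le m$ and $Q_\theta(1/k)\ge(1-o(1))\rho_K\,\mathrm{AVG}_k$ for all $k\le K$.*

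*(b) For every $\delta>0$ there is an instance with $w\le\delta\,\mathrm{BAL}_K$ in which every placement $A$ of at most $m$ sensors has $\mathrm{avg}_k(A)\le(1+o(1))\rho_K\,\mathrm{BAL}_k$ for some $k\le K$.*

Part (b) holds even if the schedule is chosen after $k$ is revealed. Part (a) is an existence statement. Up to a constant factor it is also algorithmic: estimate each $\mathrm{AVG}_k$ within a factor 2 by the greedy algorithm of Krause et al., and apply Theorem 5.1.

## 6 Big Sensors

If a few sensors dominate, then the best $k$ of them must be spread evenly around the circle, for every $k$ at once. This cannot be done exactly. We therefore allow duty cycle $\sigma/k$ when competing with $k$ slots, which multiplies the energy use by at most $\sigma$.

**Theorem 6.1.** *(a) For every $\sigma>1/\ln2$ there is $\kappa>0$ with the following property. Suppose we are given targets such that some $A^*$ with $|A^*|\le m$ has $\mathrm{bal}_k(A^*)\ge c_k$ for all $k\in\mathcal K$. Then one can find in polynomial time a phase schedule with $|A|\le m$ and*

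$$Q_\theta(\min\{1,\sigma/k\})\ge\kappa c_k\qquad\text{for all }k\in\mathcal K .$$

*(b) For every $0<\sigma<1/\ln2$ and $\kappa>0$, there is an instance with $m=n$ and $c_k=\mathrm{bal}_k(V)$ in which no such schedule exists.*

There is no assumption on $w$. When $m=n$, we may take $c_k$ to be the value of the schedule found by any constant-factor algorithm for $k$ slots. One phase schedule is then within a constant factor of $\mathrm{bal}_k(V)$ for all $k$.

The algorithm gives a random subset of the locations to PARS, using at each scale only the sensors that are small there. It spends the rest of the budget on the best remaining sensors, with phases from a sequence of de Bruijn and Erdős (1949).

## 7 Related Work

**Sensor scheduling and max-min allocation.** Abrams et al. (2004) study the division of sensors into $k$ covers. Krause et al. (2008) obtain a $1/6$-approximation for balanced SPASS, and a $1/8$-approximation for a weighted sum of two modes. We borrow their distinction between big and small sensors. For a single $k$, Boehmer (2026) obtains $2/5$ without a budget and $1/3$ with one. The closest result is due to Chekuri, Kulkarni, Mehta and Vondrák (2025), who round a fractional allocation while losing one item per agent. This gives $1-1/e-\varepsilon$ for small items and a single $k$. Corollary 4.2 attains that ratio for all $k$ with one schedule, under a polynomially stronger smallness condition. Theorem 4.5 shows that their one-item guarantee does not extend to all arcs. For a single $k$ and big sensors, the known constants are better than our $\kappa$.

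**Circular arrangements and discrepancy.** Van den Heuvel and Thomassé (2012) arrange a matroid on a circle so that all arcs of one prescribed length are independent. The constant $1/\ln2$, the sequence attaining it, and the gap argument in Theorem 6.1(b) are from de Bruijn and Erdős (1949). Dupré la Tour and Fujii (2025) and Hollender et al. (2025) study discrepancy for non-additive functions. They seek one partition whose parts have nearly equal values under several functions.

**Submodular optimization.** We use the tail bounds, swap rounding and multi-objective continuous greedy method of Chekuri, Vondrák and Zenklusen (2009). Repeated random refinement with summable losses appears in Leighton et al. (1994) and, for allocation, in Feige (2008). The geometric breakpoints in Theorem 5.2(a) follow an idea of Goel and Estrin (2005). Dasgupta and Long (2005) ask for one structure that serves every $k$ in the setting of clustering.

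## 8 Conclusions

For small sensors, the two halves of SPASS depend very differently on the lifetime. Scheduling without knowing it costs the constant factor $e/(e-1)$, while placing without knowing it costs $(1+o(1))\ln K/\ln\ln K$. For big sensors, a constant factor remains possible at any energy overhead above $1/\ln2$. We leave open the endpoint $\sigma=1/\ln2$, the best $\kappa$ as a function of $\sigma$, and the logarithmic gap between Theorems 4.1 and 4.5. We have not optimized constants or run experiments.

## A Proofs

Let $P=\{x\in[0,1]^V:\sum_sx_s\le m\}$. We use Theorems 1.3 and 1.4 of Chekuri et al. (2009) in the following form.

**Lemma A.1.** *Let $g$ be nonnegative, monotone and submodular, with marginal values at most $b$. Let $\bar g$ be the value of its multilinear extension at $x$. If $R$ is drawn independently with marginals $x$, then*

$$\Pr[g(R)\le(1-\delta)\bar g]\le e^{-\delta^2\bar g/(2b)}.$$

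*If $x\in P$, swap rounding produces in polynomial time a set $R$ with $|R|\le m$ that satisfies the same bound with $8b$ in place of $2b$.*

Taking $\delta=\tau/\sqrt{\bar g}$ and using $(1-\delta)^2\le1-\delta$ for $\delta\le1$, we obtain

$$\Pr\big[\sqrt{g(R)}<\sqrt{\bar g}-\tau\big]\le e^{-\tau^2/(2b)},\tag{1}$$

again with $8b$ for swap rounding.

*Proof of Lemma 3.1.* The first derivatives of $f$ are nonnegative and its second derivatives are nonpositive. Hence $f$ is nondecreasing and concave along nonnegative directions.

Let $R_x$ be drawn independently with marginals $x$, and put $g_s(x)=\mathbb E[F(R_x\cup\{s\})-F(R_x)]$. Then $0\le g_s(x)\le\partial_sf(x)$. If $R^*$ is a random set with $\Pr[s\in R^*]\le z_s$, monotonicity and submodularity give

$$\sum_sz_s\,g_s(x)\ge\mathbb EF(R^*)-f(x).\tag{2}$$

With $z=p\mathbf 1_A$ and $x=t\mathbf 1_A$, this yields $p\,\mu_A'(t)\ge\mathrm{opt}_A(p)-\mu_A(t)$. Integrating from $\mu_A(0)=0$ proves the claim. □

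*Proof of Lemma 4.3.* Let $Z$ have length $2^{-d}$ and sensor set $S$. Fix $j$, and write $\ell=\ell_j$ and $h=\max\{j-d,0\}$.

Consider a $j$-test arc $I$. Suppose it covers fractions $\alpha\ge\beta$ of the two halves of $Z$, and let $T\subseteq S$ be the sensors sent to the half with fraction $\alpha$. After the split,

$$M_j(I)=g(T):=f_j\big(x+(\alpha-\beta)\mathbf 1_T\big),$$

where $x$ equals $\beta$ on $S$ and agrees with the old $x^I$ elsewhere. The function $g$ is nonnegative, monotone and submodular. The old value of $x^I$ on $S$ was $(\alpha+\beta)/2$, so by multilinearity $\mathbb Eg(T)$ is the old value of $M_j(I)$. The marginals of $g$ are at most

$$(\alpha-\beta)w_j\le\min\{1,2^{d+1-j}\}\,w_j\le2^{1-h}w_j .$$

By (1), the test for $I$ fails with probability at most $e^{-4(\ell+h)}\le2^{-5(\ell+h)}$.

A $j$-test arc can have an endpoint in the interior of $Z$ only if $d<j+\ell$. In that case $|j-d|\le\ell+h$, and the number of such arcs is at most $2\cdot2^{j+\ell-d}\cdot2^\ell\le2^{2\ell+h+1}$. Since $\ell\ge2$, the probability that one of them fails is at most

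$$2^{1-3\ell-4h}\le2^{-(\ell+h)}/8\le2^{-|j-d|}/8 .$$

Summing over $j$ gives at most $3/8$. □

*Proof of Theorem 4.1.* If $j>\log_2n$, arcs of scale $j$ have $\mu\le w_j$, and the bound is trivial for $C\ge2$. So fix $j\le\log_2n$ and write $\ell=\ell_j$.

Let $I'$ be a $j$-test arc. Initially $M_j(I')=\mu_j(|I'|)$. At the end $I'$ is a union of cells, so $M_j(I')=F_j(A[I'])$. Splitting a cell with no endpoint of $I'$ in its interior leaves $x^{I'}$ unchanged. Thus $M_j(I')$ changes at most twice for each $d<j+\ell$, and never afterwards. The total decrease in $\sqrt{M_j(I')}$ is at most

$$2\sum_{d<j+\ell}\tau_{j,d}\le8\sqrt{w_j}\Big(\ell^{3/2}+\sum_{h\ge1}\sqrt{\ell+h}\;2^{-h/2}\Big)=O(\ell^{3/2}\sqrt{w_j}).$$

Now let $I$ be any arc of scale $j$, and let $\mu=\mu_j(|I|)$. It contains a $j$-test arc $I'$ with $|I'|\ge|I|-2^{1-j-\ell}\ge(1-4\cdot2^{-\ell})|I|$. By concavity and $\mu\le2^\ell w_j$, we have $\mu_j(|I'|)\ge\mu-4w_j$. Therefore

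$$\sqrt{F_j(A[I])}\ge\sqrt\mu-O(\ell^{3/2}\sqrt{w_j}).$$

Concavity also gives $N_j\le2\mu/w_j$, so $\ell=O(\ln(2+\mu/w_j))$. The stated inequality follows by squaring, and is trivial if the right side above is negative.

For the running time, there are $O(n)$ splits and polynomially many test arcs. All values of $F_j$ lie in $[0,nw_j]$. By Hoeffding's inequality, polynomially many samples estimate each required expectation within $w_j/n^2$ with high probability. This suffices to choose $\ell_j$, and it determines each $\sqrt{M_j(I)}$ within $\zeta_j=\sqrt{w_j}/n$. Accept a split if all estimated decreases are at most $\tau_{j,d}+2\zeta_j$. Every split accepted by the exact test is still accepted, so by Lemma 4.3, $O(\log n)$ attempts per cell suffice with high probability. The additional loss per arc is at most $8D\zeta_j=O(\sqrt{w_j})$. □

We now fix $C_0$ large enough that

$$N\ge\Gamma(\varepsilon)/8\quad\Longrightarrow\quad \frac{C\ln^{3/2}(2+N)}{\sqrt N}\le\frac\varepsilon8\ \text{ and }\ \frac8{\sqrt N}\le\frac\varepsilon8 .\tag{3}$$

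*Proof of Corollary 4.2.* Lemma 3.1 gives $\mu_A(p)\ge(1-1/e)\,\mathrm{opt}_A(p)\ge\Gamma(\varepsilon)w/2$. Apply Theorem 4.1 and (3). □

*Proof of Theorem 4.4.* Let $q$ be a large integer. Put $L=q^2$, $a=q^3$ and $k_j=a^{2j}$ for $1\le j\le L$, and let $\mathcal K=\{k_1,\dots,k_L\}$. Take $V=[k_1]\times\dots\times[k_L]\times[N]$. A *$j$-class* is a set of all locations with a given $j$-th coordinate. Define

$$G_j(S)=1-\prod_{j\text{-classes }Y}\Big(1-\frac{|S\cap Y|}{|Y|}\Big),\qquad F=\sum_ja^{-j}G_j .$$

Here $G_j(S)$ is the probability that $S$ meets a set containing one independent uniform element of each $j$-class. Hence $F$ is monotone and submodular. The $j$-classes show that $\mathrm{bal}_{k_j}(V)\ge a^{-j}$, and $w\to0$ as $N\to\infty$.

Fix a phase schedule. By monotonicity we may assume $A=V$. The *$j$-groups* are the sensor sets of the arcs $[t/k_j,(t+1)/k_j)$, $0\le t<k_j$. Call a sensor *$j$-aligned* if its $j$-class makes up at least a fraction $1/q$ of its $j$-group. The $j$-aligned sensors of one $j$-group lie in at most $q$ of the $j$-classes.

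For $i<j$, each $j$-group lies inside one $i$-group. Its sensors that are both $i$-aligned and $j$-aligned therefore lie in at most $q^2$ intersections of classes, each of size $n/(k_ik_j)$. Over all $j$-groups, there are at most $q^2n/k_i\le n/L^2$ such sensors. Since $t\le1+\binom t2$ for every integer $t\ge0$, the number of pairs $(s,j)$ with $s$ being $j$-aligned is at most $n+\binom L2n/L^2\le2n$. So for some $j$, at most $2n/q^2$ sensors are $j$-aligned.

By averaging, some $j$-group $S$, containing $u$ such sensors, satisfies $|S|+qu\le(1+2/q)n/k_j$. Every $j$-class $Y$ has $|S\cap Y|\le\max\{|S|/q,u\}$. The fractions $|S\cap Y|/|Y|$ are thus at most $2/q$, and they sum to at most $1+2/q$. It follows that

$$G_j(S)\le1-e^{-(q+2)/(q-2)} .$$

For $i<j$ we have $G_i(S)\le|S|k_i/n\le2a^{2(i-j)}$, and for $i>j$ we have $G_i(S)\le1$. These terms contribute at most $3a^{-j}/(a-1)$ to $F(S)$. Hence $F(S)\le(1-1/e+O(1/q))\,a^{-j}$. □

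**Lemma A.2.** *Let $\nu$ be a signed measure on the circle with total mass zero, and let $J\subset(0,1)$ be a closed interval of length $\lambda>0$. If $\nu(I)\ge-u$ whenever $|I|\in J$, where $u\ge0$, then $|\nu(I)|\le\lceil1/\lambda\rceil u$ for every arc $I$.*

*Proof.* Let $q=\lceil1/\lambda\rceil$. Given $I$, choose $p\in J$ with $qp\equiv|I|\pmod1$. Lay $q$ arcs of length $p$ end to end, starting at the left endpoint of $I$. They cover $I$ once and the whole circle an integer number of additional times. So $\nu(I)\ge-qu$. The complementary arc gives the upper bound. □

*Proof of Theorem 4.5.* Implied constants are independent of $r$.

**Construction.** Let $V=\{-1,1\}^r$ and $W=r\sqrt n$. For $S\subseteq V$, put $y=|S|$, $X_l=\sum_{s\in S}s_l$ and $z=(y-n/2)/W$. Fix three smooth functions, independent of $r$:

- $\psi\ge0$, with $\psi$ and $\psi'$ bounded, $-1/2\le\psi''\le1$, and $\psi(t)=t^2/2$ for $|t|\le1$. In particular $\psi(t)\le t^2/2$ everywhere.
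- $\chi$, with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.
- $\xi$, with values in $[0,1]$, equal to 1 for $1\le|t|\le2$ and to 0 for $|t|\le1/2$ and $|t|\ge3$.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=(r-\tfrac12)\chi+C_1r\xi$. Then $\phi'=O(r)$.

Divide $[1/8,1/4]$ into $r$ equal intervals. Let $\gamma_l$ be a smooth function with values in $[0,1]$, supported in the $l$-th interval and equal to 1 on its middle half, with $\gamma_l'=O(r)$ and $\gamma_l''=O(r^2)$. Let $J_l$ be the middle quarter of that interval. With $\Lambda=C_2r^2$, set

$$B(y)=\Lambda\Big(2y-\frac{y^2}{2n}\Big)-W\phi(z)+W\phi\Big(-\frac n{2W}\Big),$$

$$F(S)=B(y)+\sum_l\gamma_l(y/n)X_l+W\chi(z)\sum_l\psi(X_l/W).$$

The constants $C_1$ and $C_2$ are sufficiently large, and $F(\emptyset)=0$.

**Monotonicity and submodularity.** Extend this formula smoothly to $x\in[0,1]^V$ by putting $y=\sum_sx_s$ and $X_l=\sum_sx_ss_l$. Then $|X_l|\le n$. Each first partial derivative is $\Lambda(2-y/n)+O(r)$, so it lies in $[\Lambda/2,3\Lambda]$. The same bounds hold for $B'$ on $[0,n]$. Thus $F$ is monotone and $w\le3\Lambda$.

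For $s\ne t$, the mixed partial derivative in $x_s$ and $x_t$ is

$$-\frac\Lambda n+O\Big(\frac{r^2}n\Big)+\frac1W\Big[-\phi''+\chi''\sum_l\psi+\chi'\sum_l\psi'\,(s_l+t_l)+\chi\sum_l\psi''\,s_lt_l\Big],$$

where $\phi,\chi$ are evaluated at $z$ and $\psi$ at $X_l/W$. The $O(r^2/n)$ term comes from the $\gamma_l$, whose supports have disjoint interiors, and it is dominated by $-\Lambda/n$. The bracket is nonpositive in each of three cases:

- If $|z|\le1$, then $\chi=1$ and $\chi'=\chi''=0$. Some $l$ has $s_lt_l=-1$, so the last sum is at most $r-\frac12\le\phi''$.
- If $1\le|z|\le2$, the three sums contribute $O(r)$, while $\phi''\ge C_1r$.
- If $|z|\ge2$, only $-\phi''$ remains.

Hence $F$ is submodular.

**Random samples.** Conditioned on the size of an independent $p$-sample, each $X_l$ has mean zero. So the second term of $F$ has mean zero, and the third term is nonnegative. On $[0,0.4n]$, $B$ is a quadratic with second derivative $-\Lambda/n$. For $p\le1/3$, the sample size exceeds $0.4n$ with exponentially small probability. Therefore

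$$\mu_V(p)\ge B(pn)-\Lambda\qquad(1/8\le p\le1/3).\tag{4}$$

For $p=1/2$, the variables $y-n/2$ and $X_l$ have mean zero and variance $n/4$. By Hoeffding's inequality, all are at most $W/2$ in absolute value, except with probability $n^{-\omega(1)}$. On this event,

$$F=B(n/2)+\tfrac32\Lambda(y-\tfrac n2)-\frac{\Lambda(y-\frac n2)^2}{2n}+\frac{\sum_lX_l^2-(r-\frac12)(y-\frac n2)^2}{2W}.$$

Both sides are always bounded by a polynomial in $n$. Taking expectations gives

$$\mu_V(1/2)\ge B(n/2)+\frac{\sqrt n}{16r}-\Lambda.\tag{5}$$

**No schedule matches them.** Let $\Delta=\sqrt n/r^2$, which exceeds $\Lambda$ for large $r$. Suppose that $F(A[I])\ge\mu_V(|I|)-\Delta$ for all arcs with $|I|\ge1/8$. We may assume $A=V$.

First take $|I|=p\in[0.3,1/3]$, and suppose $|A[I]|\le pn$. Enlarge $A[I]$, if necessary, to a set of size $y=\max\{|A[I]|,n/4\}$. That set has value $B(y)$, so (4) gives

$$B(pn)-2\Delta\le B(y)\le B(pn)-(pn-y)\Lambda/2 .$$

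Thus $pn-y\le4\Delta/\Lambda=o(n)$, which also forces $y=|A[I]|$. So every arc of such a length has $|A[I]|-n|I|\ge-4\Delta/\Lambda$. By Lemma A.2, every arc satisfies

$$|A[I]|=n|I|+O(\Delta/\Lambda),\qquad\text{and so}\qquad B(|A[I]|)=B(n|I|)+O(\Delta).\tag{6}$$

Next take $|I|\in J_l$. By (6), $\gamma_l(|A[I]|/n)=1$, while the other $\gamma$'s and $\chi$ vanish. Hence $F(A[I])=B(|A[I]|)+X_l(A[I])$. Now (4) and (6) give $X_l(A[I])\ge-O(\Delta)$. Since $X_l(V)=0$ and $J_l$ has length $1/(32r)$, Lemma A.2 gives $|X_l(A[I])|=O(r\Delta)$ for every arc and every $l$.

Finally take $|I|=1/2$. All the $\gamma_l$ vanish, so

$$F(A[I])\le B(n/2)+O(\Delta)+O(r^3\Delta^2/W)=B(n/2)+O(\Delta).$$

But (5) requires $F(A[I])\ge B(n/2)+r\Delta/16-2\Delta$. This is a contradiction for large $r$. □

The next lemma adapts the multi-objective continuous greedy method to our benchmark.

**Lemma A.3.** *Let $F_1,\dots,F_L$ be normalized monotone submodular functions, where $F_i$ has singleton values at most $c_i>0$. Suppose that some $A^*$ with $|A^*|\le m$ has $\mathrm{avg}_{k_i}(A^*)\ge c_i$ under $F_i$, for every $i$. Then in time polynomial in $n$, $L$ and $1/\varepsilon$, one can find with high probability a point $x\in P$ with $f_i(x/k_i)\ge(1-1/e-\varepsilon)c_i$ for all $i$.*

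*Proof.* Start at $x=0$ and take $T=\lceil n^2/\varepsilon\rceil$ steps. Let $g_{i,s}$ be the marginal in (2) for $F_i$ at the point $x/k_i$. By (2), the vector $y=\mathbf 1_{A^*}\in P$ satisfies

$$k_i^{-1}\sum_sy_sg_{i,s}\ge c_i-f_i(x/k_i)\qquad\text{for all }i .$$

Estimate each $g_{i,s}$ and $f_i(x/k_i)$ within $\varepsilon c_i/(4n+4)$. A linear program then finds $y\in P$ that satisfies these inequalities with $c_i$ replaced by $(1-\varepsilon/2)c_i$. Add $y/T$ to $x$.

The second derivatives of $f_i$ are at most $c_i$ in absolute value. So the step increases $f_i(x/k_i)$ by at least $\big((1-\varepsilon)c_i-f_i(x/k_i)\big)/T$. After $T$ steps, $x\in P$ and $f_i(x/k_i)\ge(1-1/e)(1-\varepsilon)c_i$. □

**Lemma A.4.** *Given $x\in P$, one can find in polynomial time a phase schedule with $|A|\le m$ such that $Q_\theta(1/k)\ge(1-\varepsilon/4)f(x/k)$ for all $k$ and $\varepsilon$ with $f(x/k)\ge\Gamma(\varepsilon)w/4$.*

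*Proof.* Obtain $A$ from $x$ by swap rounding. The function $S\mapsto\mu_S(1/k)$ is monotone and submodular, with marginals at most $w/k$. Its multilinear extension at $x$ equals $f(x/k)$. By (1), the inequality

$$\sqrt{\mu_A(1/k)}\ge\sqrt{f(x/k)}-4\sqrt w$$

fails with probability at most $e^{-2k}$. It therefore holds for all $k$ with probability at least $5/6$. For the stated $k$ and $\varepsilon$, (3) gives $\mu_A(1/k)\ge(1-\varepsilon/8)f(x/k)\ge\Gamma(\varepsilon)w/8$. By Theorem 4.1 and (3), PARS loses at most another factor $1-\varepsilon/8$. □

*Proof of Theorem 5.1.* Discard the targets below $\Gamma(\varepsilon)w$. Lemma A.3, with accuracy $\varepsilon/2$, gives $x\in P$ with $f(x/k)\ge(1-1/e-\varepsilon/2)c_k\ge c_k/4$ for the remaining $k$. Apply Lemma A.4. □

*Proof of Theorem 5.2.* **(a)** Write $a_k=\mathrm{AVG}_k$. Dropping the worst slot shows that $a_k$ is nonincreasing. Adding an empty slot shows that $ka_k$ is nondecreasing. Put $R=\ln K/(\ln\ln K)^2$ and $L=1+\lfloor\log_RK\rfloor$. Then $L=(1+o(1))/\rho_K$ and $R/L\to0$.

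Define $k_1=K$, and let $k_{i+1}$ be the largest $k$ with $a_k>Ra_{k_i}$, as long as one exists. Since $a_1\le Ka_K$, there are at most $L$ such breakpoints. Let $A_i$ be a placement attaining $a_{k_i}$, and put $x=L^{-1}\sum_i\mathbf 1_{A_i}\in P$.

Given $k\le K$, take the smallest breakpoint $k_i\ge k$ and let $u=\min\{R,k_i/k\}$. Then $a_k\le ua_{k_i}$. By Lemma 3.1,

$$f(x/k)\ge\mu_{A_i}\Big(\frac1{Lk}\Big)\ge(1-e^{-u/L})\frac{a_k}u\ge\Big(1-\frac R{2L}\Big)\frac{a_k}L .$$

For large $K$, the assumption on $w$ makes this at least $w\ln K$. Apply Lemma A.4 with $\varepsilon=1/\ln\ln K$.

**(b)** Let $b=\lceil\ln\ln K\rceil$, and let $L$ be the largest integer with $(Lb^2)^L\le K$. Then $L=(1+o(1))/\rho_K$. For $1\le i\le L$, put $k_i=(Lb^2)^i$ and $c_i=(Lb)^{-i}$, so that $k_ic_i=b^i$. Let $m$ be a multiple of $K!$, and let $V$ consist of disjoint sets $V_1,\dots,V_L$ of size $m$. Define

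$$F(S)=\sum_i\min\{c_i,\ b^i|S\cap V_i|/m\}.$$

Dividing $V_j$ equally shows that $\mathrm{BAL}_{k_j}\ge c_j$ and $\mathrm{BAL}_K\ge b^L/K$. Also $w\to0$ as $m\to\infty$.

Suppose $A$ contains $y_im$ sensors of $V_i$, where $\sum_iy_i\le1$. Bound the $i$-th term of $F$ by $c_i$ for $i>j$, and by its linear part for $i\le j$. This gives

$$\frac{\mathrm{avg}_{k_j}(A)}{c_j}\le\frac1{Lb-1}+\sum_{i\le j}y_i\,b^{i-j}.$$

The mean of the right side over $j$ is at most $\frac1{Lb-1}+\frac b{(b-1)L}=(1+o(1))/L$. Some $j$ is at most the mean. □

*Proof of Theorem 6.1.* **(a)** Choose $\eta\in(0,1/2]$ with $(1-\eta)^2\sigma\ln2\ge1$, and let $\kappa=\eta^2/(128\,\Gamma(1/2))$. Discard zero targets, so that every remaining $k$ is at most $m$. Put $p_k=\min\{1,\sigma/k\}\ge1/k$.

Call $s$ *$k$-big* if $F(\{s\})\ge\kappa c_k$. Call $k$ *heavy* if $V$ has at least $(1-\eta)k$ such sensors, and *light* otherwise. Order $V$ by nonincreasing singleton value.

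**A pool for the light modes.** For each scale $j$ that contains $p_k$ for some light $k$, let $k(j)$ be such a $k$ with the largest target, and write $c(j)=c_{k(j)}$. Let $F_j(S)$ be the value under $F$ of $S$ with its $k(j)$-big sensors removed, and let $w_j=\kappa c(j)$. At other scales, use the zero function.

In an optimal balanced $k(j)$-slot schedule of $A^*$, at least $\eta k(j)$ slots contain no $k(j)$-big sensor. So $\mathrm{avg}_{k(j)}(A^*)\ge\eta c(j)$ under $F_j$. Lemma A.3 gives $x\in P$ with $f_j(x/k(j))\ge\eta c(j)/2$ for all these $j$.

Include each location in $U'$ independently with probability $\eta/4$. Include each $s\in U'$ in $U$ independently with probability $x_s$. With probability at least $1/3$, the following three statements hold.

1. $|U|\le\eta m$. By Markov's inequality, this fails with probability at most $1/4$.
2. For every $b$, at most $\eta b$ of the first $b$ locations belong to $U'$. The averages of the indicators form a nonnegative reverse martingale with mean $\eta/4$. By Doob's maximal inequality, this fails with probability at most $1/4$.
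3. $f_j(\mathbf 1_U/k(j))\ge\eta^2c(j)/16$ for all the chosen $j$. By concavity, the left side has mean at least $\eta^2c(j)/8$. As a function of $U$, it has marginals at most $\kappa c(j)/k(j)$. Lemma A.1 bounds the failure probability for $j$ by $e^{-\eta^2k(j)/(64\kappa)}\le e^{-2k(j)}$. The $k(j)$ are distinct, so these probabilities sum to less than $1/6$.

Run PARS on $U$ with the functions $F_j$. Suppose $k$ is light and $p_k$ has scale $j$. Then $p_k\ge1/(2k(j))$, so statement 3 and concavity give $\mu_j(p_k)\ge\eta^2c(j)/32\ge\Gamma(1/2)w_j$. By Theorem 4.1 and (3), every arc of length $p_k$ has quality at least $\eta^2c(j)/64\ge\kappa c_k$.

**The heavy modes.** Also place the first $m-|U|$ locations of $V\setminus U$, or all of them if there are fewer. Give the $i$-th one the phase $\log_2(2i-1)$ modulo 1.

Let $k$ be heavy, and put $b=\lceil(1-\eta)k\rceil\le m$ and $r=\lceil(1-\eta)b\rceil$. The first $b$ locations of $V$ are $k$-big. By statement 2, at least $r$ of them lie outside $U$. By statement 1, $m-|U|\ge r$. Hence the first $r$ sensors placed in this step are $k$-big.

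Every odd number below $2r$ has exactly one multiple by a power of two in $[r,2r)$. So the phases of these sensors are $\log_2i$ modulo 1, for $r\le i<2r$. The gaps between them are at most

$$\log_2(1+1/r)<\frac1{r\ln2}\le\frac1{(1-\eta)^2k\ln2}\le\frac\sigma k .$$

Every arc of length $p_k$ therefore contains a $k$-big sensor.

**(b)** Since $\sum_{k=r}^{2r-1}1/k\to\ln2$, we can choose $r\ge2$ with $\sigma\sum_{k=r}^{2r-1}1/k<1$. Let $V=\{1,\dots,2r\}$ and $F(S)=\max_{i\in S}\beta^i$, where $0<\beta<\min\{\kappa,1\}$ and $F(\emptyset)=0$. Then $\mathrm{bal}_k(V)=\beta^k$.

Suppose the required schedule exists, and assume without loss of generality that $A=V$. For $r\le k<2r$, every arc of length $\sigma/k$ must contain one of the sensors $1,\dots,k$. Let $g_1\ge\dots\ge g_r$ be the lengths of the gaps between the phases of the first $r$ sensors. After $i-1$ further sensors are added, one of the $i$ longest gaps still has no phase in its interior. Hence $g_i\le\sigma/(r+i-1)$. Summing over $i$ gives $1=\sum_ig_i<1$, a contradiction. □
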